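# Minimax Regret in Online Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online monotone optimization (OMO), introduced by Gemp and Mahadevan, charges a learner the line integral of a monotone map from a reference point to its prediction. The known no-regret guarantee for this framework concerns a surrogate for regret. This paper determines the minimax regret for the loss itself. In dimension $n\ge2$, with bounded monotone maps and one evaluation of the map per round, it is $T^{2n/(2n+1)}$, up to absolute constants and a factor $(\ln eT)^{1/(n+2)}$. The exponent falls to $(n+1)/(n+2)$ for Lipschitz maps, and we find the dependence on the Lipschitz constant in between. When the whole map is revealed, the minimax regret is $\Theta(\min\{T,\sqrt{nT}\})$. We also strengthen the strict inclusion of online convex optimization in OMO: in dimension $n$, OMO contains every online problem with Lipschitz losses, convex or not, on a ball of dimension $n-1$.

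## Introduction

A team of learners is naturally judged against the best fixed team in hindsight. To make this comparison in games and variational inequalities, Gemp and Mahadevan [1] replaced the gradient of a convex loss by a monotone map, and defined the team's loss as a path integral of that map. Their Theorem 1 states that the resulting framework strictly contains online convex optimization (OCO). Their Theorem 2 gives mirror descent an $O(\sqrt T)$ guarantee from one evaluation of the map per round. That guarantee is for *one-step regret*, which integrates the map from the comparator to the prediction. It does not control *standard regret*, the learner's loss minus that of the best fixed point. Their bound on the difference between the two can grow linearly in $T$.

Later work has closed this gap only in special cases. Affine maps give convex losses [1, 2]. For maps with bounded first and second derivatives, standard regret is sublinear if the reference point is always the learner's previous prediction [2]. Meng and Liu [3] reformulate the framework without losses, and Vyas and Bullins [4] obtain logarithmic bounds for a variational inequality objective under a curvature assumption. To our knowledge, no sublinear bound on standard regret was known under the hypotheses of [1].

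General non-convex online learning does not supply one. For Lipschitz losses revealed in full, exponential weights has regret $\tilde O(\sqrt{nT})$ [5, 6], and $\sqrt{nT}$ is necessary [7, Theorem 14.5]. Bandit methods apply when loss values are observed [8]. Here the maps may be discontinuous, and evaluating a map does not reveal a loss value. Nor do lower bounds for arbitrary losses automatically apply to monotone maps. We do borrow several tools: forced exploration from partial monitoring [9], smoothing over a shrunken domain [10], chained exponential weights [11], and the homogenization of monotone maps due to Andersen and Ye [12].

We strengthen both theorems of [1]. First, we replace a single non-convex example by an embedding of all Lipschitz losses. Second, we obtain sublinear standard regret with the same maps and the same feedback as [1], together with lower bounds that match in the exponent. Section 1 fixes the model. Section 2 proves the embedding and a continuity estimate for path integrals. Section 3 gives the algorithms and the minimax rates, and Section 4 constructs the main hard instance. The remaining proofs are in the appendix.

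# 1 Technical Background

Norms are Euclidean and $n\ge2$; in dimension one OMO is OCO. The domain $\mathcal X$ is a compact convex subset of the unit ball of $\mathbb R^n$ with nonempty interior. A map $F:\mathcal X\to\mathbb R^n$ is *$m$-strongly monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2$ for all $x,x'$, and *monotone* if this holds with $m=0$. Maps are Borel, and a set-valued map is represented by a selection.

For $\kappa\in[1,\infty]$, let $\mathcal M_\kappa$ be the class of $\kappa$-Lipschitz monotone maps with $\|F\|\le1$. The class $\mathcal M_\infty$ carries no continuity assumption and is the one covered by the regret bound of [1]. For radius $B$, norm bound $L$ and Lipschitz constant $\kappa L/B$, every regret bound below is multiplied by $BL$. Write

$$I_F(a,b)=\int_0^1\langle F(a+\tau(b-a)),\,b-a\rangle\,d\tau ,$$

so that $|I_F|\le2$ for these maps. The protocol is given in Algorithm 1.

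**Algorithm 1** Online Monotone Optimization [1]

> input: a convex set $\mathcal X$ and a horizon $T$
> **for** $t=1,\dots,T$ **do**
> &emsp;the adversary secretly chooses $F_t\in\mathcal M_\kappa$ and $o_t\in\mathcal X$
> &emsp;predict $x_t\in\mathcal X$, possibly at random
> &emsp;suffer $f_t(x_t)$, where $f_t(x)=I_{F_t}(o_t,x)$
> &emsp;observe $o_t$ and either $F_t(x_t)$ (*one-point feedback*) or $F_t$ (*full feedback*)
> **end for**

The adversary may use all earlier predictions. We omit the additive reference scalar of [1], which cancels in every regret. With $u_T\in\arg\min_u\sum_tf_t(u)$, the standard and one-step regrets are

$$\mathrm{regret}_s=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_T)\big),\qquad \mathrm{regret}_1=\sum_{t=1}^TI_{F_t}(u_T,x_t).$$

The minimizer exists by Lemma 1 below.

We use three standard facts. First, the projection $P$ onto a closed convex set satisfies

$$\langle Py-Py',y-y'\rangle\ge\|Py-Py'\|^2.\tag{1}$$

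Second, call a maximal subset with pairwise distances greater than $r$ an *$r$-net*. Every point of the set lies within $r$ of the net. By comparing volumes, an $r$-separated subset of a ball of radius $R$ in $\mathbb R^d$ has at most $(1+2R/r)^d$ points, and an $r$-net of the unit ball has at least $r^{-d}$.

Third, exponential weights on $M$ actions uses $p_t(i)\propto\exp(-\eta\sum_{t'<t}\ell_{t'}(i))$. For every loss sequence, the usual potential argument [13] bounds $\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_t(i)$ by

$$\frac{\ln M}{\eta}+\eta\sum_t\langle p_t,\ell_t^2\rangle\qquad\text{if always }\eta|\ell_t(i)|\le1,\tag{2}$$

$$\frac{\ln M}{\eta}+\frac{\eta TR^2}{8}\qquad\text{if always }|\ell_t(i)-\ell_t(j)|\le R.\tag{3}$$

# 2 Scope of the Framework

The separation of OMO from OCO in [1] rests on one example.¹ We show that on a slice of codimension one, monotonicity places no restriction on the shape of a Lipschitz loss.

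**Theorem 1.** *Let $\mathcal X$ be the unit ball, $D=\{x\in\mathcal X:\langle x,e_1\rangle=0\}$ and $o=-e_1$. There is a map $\pi:\mathcal X\to D$, equal to the identity on $D$, with the following property. For every 1-Lipschitz $g:D\to[-1,1]$ there is $F_g\in\mathcal M_1$ whose loss $f_g=\frac1{12}+I_{F_g}(o,\cdot)$ satisfies*

$$f_g=\frac g{72}\ \text{ on }D,\qquad f_g(x)\ge\frac{g(\pi(x))}{72}+\frac{\langle x,e_1\rangle^2}{24}\ \text{ on }\mathcal X.\tag{4}$$

*The vector $F_g(x)$ depends on $g$ only through $g(\pi(x))$.*

*Proof.* Identify $D$ with the unit ball of $\mathbb R^{n-1}$, and let $P$ be the projection onto it. Write $x-o=(s,y)$. Then $s\in[0,2]$, and $s=0$ only at $o$. Set $\pi(x)=P(y/s)$, $\pi(o)=0$ and $\chi(s)=\frac12s(1-s)_+$. Define

$$N(x)=\big(-\langle y,\pi(x)\rangle,\ s\,\pi(x)\big),\qquad 6F_g(x)=N(x)+\big(s-1+\chi(s)\,g(\pi(x))\big)e_1.\tag{5}$$

The field $N$ is the Andersen–Ye homogenization [12] of $P$. It is orthogonal to $x-o$, so it adds nothing to the loss. Its role is to absorb the non-monotonicity caused by $g$.

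Take two points with $s\ge s'$, and abbreviate $\pi=\pi(x)$, $\pi'=\pi(x')$, $a=s-s'$ and $b=s'\|\pi-\pi'\|$. Expanding and using (1),

$$\langle N(x)-N(x'),x-x'\rangle=\langle\pi-\pi',s'y-sy'\rangle\ge ss'\|\pi-\pi'\|^2\ge b^2.$$

Since $\chi$ is $\frac12$-Lipschitz and $\chi(s')\le s'/2$,

$$|\chi(s)g(\pi)-\chi(s')g(\pi')|\le(a+b)/2.\tag{6}$$

Hence $6\langle F_g(x)-F_g(x'),x-x'\rangle\ge b^2+a^2-a(a+b)/2\ge0$. The norm and Lipschitz bounds are checked in Appendix 6.3.

The map $\pi$ is constant on each open ray from $o$. Therefore

$$6I_{F_g}(o,x)=\int_0^s\big(r-1+\chi(r)g(\pi)\big)dr=\frac{(s-1)^2-1}{2}+\frac{g(\pi)}{12}\Big(1-(1-s)_+^2(1+2s)\Big).$$

Now $s-1=\langle x,e_1\rangle$ and $(1-s)_+^2(1+2s)\le3(s-1)^2$, which gives (4). □

Thus any OMO algorithm learns arbitrary Lipschitz losses $g_t$ on $D$. Run it on the maps $F_{g_t}$ and play $\pi(x_t)$; by (4), the regret is at most $72\,\mathrm{regret}_s$. The slice cannot be given full dimension, because an OMO loss is convex along every ray from its reference point.

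¹ The map printed in [1] is $F=(h,h)$ with $h(r,c)=r^2-rc+c^2$. It is not monotone: the points $(1,0)$ and $(3/4,3/4)$ give inner product $-7/32$. The strict inclusion, restated in [2], is nevertheless true, as Theorem 1 confirms.

## 2.1 Discussion of Losses and Regret

Although the losses can be far from convex, monotonicity does force them to be continuous, even when the map is not. Define two mutually inverse functions on $(0,1]$:

$$\omega(w)=\min\{\sqrt w,\ \sqrt\kappa\,w\},\qquad w(\varepsilon)=\max\{\varepsilon^2,\ \varepsilon/\sqrt\kappa\}.$$

**Lemma 1.** *Let $F\in\mathcal M_\kappa$ and $0<w\le1$. If $\|a-a'\|\le2w$ and $\|b-b'\|\le2w$, then*

$$|I_F(a,b)-I_F(a',b')|\le20\,\omega(w).$$

*Proof.* We compare each point of one segment with a point slightly further along the other. Let $d=b-a$, $d'=b'-a'$, $p(\tau)=a+\tau d$, $q(\tau)=a'+\tau d'$ and $e=q-p$. Then $\|e\|\le2w$ and $\|d-d'\|\le4w$. Put $\delta=\omega(w)$. For $0\le\tau\le1-\delta$,

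$$q(\tau+\delta)-p(\tau)=\delta d'+e(\tau)=\delta d+e(\tau+\delta).$$

Monotonicity at these two points gives

$$\langle F(p(\tau)),\,\delta d'+e(\tau)\rangle\le\langle F(q(\tau+\delta)),\,\delta d+e(\tau+\delta)\rangle.$$

Integrate over $\tau\in[0,1-\delta]$. The terms multiplied by $\delta$ satisfy

$$\int_0^{1-\delta}\langle F(p),d'\rangle\ge I_F(a,b)-2\delta-4w,\qquad\int_\delta^1\langle F(q),d\rangle\le I_F(a',b')+2\delta+4w.$$

The other two satisfy

$$\int_\delta^1\langle F(q),e\rangle-\int_0^{1-\delta}\langle F(p),e\rangle\le4\delta w+\int_0^1\langle F(q)-F(p),e\rangle\le4\delta w+4\delta^2,$$

because the last integrand is at most $\min\{4w,4\kappa w^2\}=4\delta^2$. Dividing by $\delta$ yields $I_F(a,b)-I_F(a',b')\le8\delta+12w\le20\delta$. Exchanging the segments completes the proof. □

In particular, every OMO loss is Hölder continuous with exponent $1/2$, with a constant independent of $n$. This is the only use of monotonicity in our upper bounds.

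One might hope to control standard regret while keeping the one-step guarantee of [1]. The next result, proved in Appendix 6.4, rules this out.

**Proposition 1.** *On the unit ball, no algorithm has both $\mathbb E\,\mathrm{regret}_s\le o(T)$ and $\mathbb E\,\mathrm{regret}_1\le o(T)$ uniformly over sequences in $\mathcal M_\infty$. This holds even with full feedback and a fixed reference point.*

# 3 Derivation of Algorithms for Standard Regret

With one-point feedback, the learner must estimate an integral over a segment that it learns only after playing. A random evaluation almost surely misses that segment. Lemma 1 lets us thicken the segment into a tube of width $w(\varepsilon)$ at a cost of $O(\varepsilon)$.

Let $\mu$ be the uniform probability measure on $\mathcal X$. For $o,u\in\mathcal X$, set

$$k_{o,u}(z)=w^{-n}\,\mathrm{Leb}\big\{\tau\in[0,1]:\ z\in(1-w)(o+\tau(u-o))+w\mathcal X\big\}.\tag{7}$$

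This is the density, relative to $\mu$, of $(1-w)(o+\tau(u-o))+wV$, where $\tau$ is uniform on $[0,1]$ and $V\sim\mu$ is independent of it.

**Algorithm 2** Tube Sampling

> input: an accuracy $\varepsilon\in(0,1]$
> $w=w(\varepsilon)$, $\ \eta=\varepsilon^2w^{n-1}/2$, $\ \mathcal N=$ a $2w$-net of $\mathcal X$
> **for** $t=1,\dots,T$ **do**
> &emsp;$p_t(u)\propto\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(u))$ for $u\in\mathcal N$
> &emsp;draw $Z_t\sim\mathrm{Bernoulli}(\varepsilon)$
> &emsp;predict $x_t\sim\mu$ if $Z_t=1$, and $x_t\sim p_t$ otherwise
> &emsp;$\hat\ell_t(u)=\dfrac{Z_t}{\varepsilon}(1-w)\,k_{o_t,u}(x_t)\,\langle F_t(x_t),u-o_t\rangle$ for $u\in\mathcal N$
> **end for**

The achievable accuracy is the solution of $T\varepsilon^3w(\varepsilon)^{n-1}=1$, namely

$$\varepsilon_T=\min\Big\{T^{-\frac1{2n+1}},\ \kappa^{\frac{n-1}{2n+4}}\,T^{-\frac1{n+2}}\Big\}.\tag{8}$$

**Theorem 2.** *Let $n\ge2$, $T\ge1$ and $\kappa\in[1,\infty]$, and assume one-point feedback.*

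*(i) On every domain $\mathcal X$ and against every adversary, Algorithm 2 with $\varepsilon=\min\{1,(n+2\ln T)^{1/(n+2)}\varepsilon_T\}$ satisfies*

$$\mathbb E\,\mathrm{regret}_s\le110\,T\varepsilon_T\,(\ln eT)^{1/(n+2)}.$$

*(ii) On the unit ball, every algorithm has*

$$\mathbb E\,\mathrm{regret}_s\ge10^{-7}\,T\varepsilon_T$$

*on some i.i.d. sequence $(F_t,o_t)$ whose maps lie in $\mathcal M_\kappa$ and are $\frac16$-strongly monotone.*

Part (i) is proved in Appendix 6.1 and part (ii) in Section 4. For the maps of [1] we have $T\varepsilon_T=T^{2n/(2n+1)}$. In the plane, for example, the exponent is $4/5$, compared with $3/4$ for Lipschitz maps and $1/2$ for OCO.

With full feedback there is nothing to estimate, and Lemma 1 can be applied at all scales at once. We use a tree of exponential weights, in the manner of [11].

**Algorithm 3** Chained Weights

> input: nested $2^{1-k}$-nets $\mathcal N_k$ of $\mathcal X$, for $0\le k\le K=\lceil\log_2T\rceil$
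> form a tree by joining each point of level $k+1$ to a nearest point of level $k$
> give each node of level $k<K$ exponential weights over its children, with rate $2^{k/2}\sqrt{8n\ln5/T}\,/\,40$
> **for** $t=1,\dots,T$ **do**
> &emsp;descend from the root according to the weights, and predict the leaf reached
> &emsp;at every node, charge each child the expected value of $f_t$ after a descent from that child
> **end for**

**Theorem 3.** *Assume full feedback and let $\kappa\in[1,\infty]$. On every domain and against every adversary, Algorithm 3 has $\mathbb E\,\mathrm{regret}_s\le\min\{4T,150\sqrt{nT}\}$. On the unit ball, every algorithm has $\mathbb E\,\mathrm{regret}_s\ge\frac1{576}\min\{T,\sqrt{(n-1)T}\}$ on some sequence in $\mathcal M_1$ with a fixed reference point.*

The proof is in Appendix 6.2. So the Lipschitz constant affects the rate under one-point feedback but not under full feedback.

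## 3.1 Limits on Deterministic and Offline Algorithms

Our algorithms are randomized and keep exponentially many weights. Theorem 1 shows that randomization is necessary; in particular, the descent methods of [1] have linear standard regret in the worst case. It also shows that the efficient approximation of $u_T$ sought in [1, 2] is impossible from evaluations of the map alone.

**Corollary 1.** *Consider the unit ball, the reference point $-e_1$ and maps in $\mathcal M_1$.*

*(a) Every deterministic algorithm has $\mathrm{regret}_s\ge T/72$ on some sequence, even with full feedback.*

*(b) Suppose a randomized method, given any one such map, minimizes its loss to error less than $1/288$ with probability at least $1/2$. Then it needs at least $2^{n-2}-1$ evaluations in the worst case.*

*Proof.* (a) The adversary can compute $x_t$ in advance. It uses $g_t(y)=1-\|y-\pi(x_t)\|$, so that $f_{g_t}(x_t)\ge1/72$ by (4). Since $g_t(e_2)+g_t(-e_2)\le0$, one of $\pm e_2$ has nonpositive total loss.

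(b) Choose $2^{n-1}$ points $y_j$ of a $\frac12$-net of $D$. The functions $g_j(y)=-(\frac14-\|y-y_j\|)_+$ have disjoint supports, and $\min f_{g_j}=-1/288$. By (4), success on $F_{g_j}$ requires an output $x$ with $g_j(\pi(x))\neq0$. The runs on $F_{g_j}$ and on the map with $g=0$ agree until such a point is evaluated. With $q$ evaluations and $j$ uniform, the success probability is therefore at most $(q+1)/2^{n-1}$. □

# 4 A Hard Instance

We now prove Theorem 2(ii). The instance hides a bump of height about $\varepsilon$ in a tube of radius $w(\varepsilon)$ around the segment from a random reference point to the origin. A convex crease along the tube keeps the map monotone. The sign of the bump determines whether the origin is the best prediction, and it can be observed only by playing far from the origin. A bounded noise masks each observation.

**Lemma 2.** *Let $\xi$ be uniform on $[-1,1]$, and let $\nu_\alpha$ be the law of $\xi+\alpha(1-|\xi|)$. If $|\alpha|,|\alpha'|\le a\le\frac12$, then $\mathrm{KL}(\nu_\alpha\|\nu_{\alpha'})\le16a^2$.*

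*Proof.* Both laws come from piecewise linear bijections of $[-1,1]$ with slopes in $[1-a,1+a]$. Their density ratio is therefore within $2a/(1-a)\le4a$ of $1$. Relative entropy is at most the $\chi^2$ divergence. □

*Proof of Theorem 2(ii).* Put $\varepsilon=10^{-4}\varepsilon_T$, $w=w(\varepsilon)$ and $\lambda=\varepsilon^2/w^2$. Then

$$w\le\varepsilon,\qquad1\le\lambda\le\kappa,\qquad\lambda w\le1,\qquad T\varepsilon^3(4w)^{n-1}\le1.\tag{9}$$

The last inequality holds because $4w\le w(\varepsilon_T)$.

**The maps.** Given a unit vector $o$, write $s=\langle x,o\rangle$ and $y=x-so$. Let $\Pi$ be the projection onto the centered ball of radius $w$. For $\sigma\in\{-1,1\}$ and $\xi\in[-1,1]$, define

$$\psi_o(x)=\varepsilon\Big(\tfrac14-\big|s-\tfrac12\big|\Big)_+\Big(1-\frac{\|\Pi y\|}{w}\Big),$$

$$G(x)=x+\lambda\Pi y+\big(\xi+\sigma(1-|\xi|)\psi_o(x)\big)o.$$

For two points, let $r=\|x-x'\|$ and $b=\|\Pi y-\Pi y'\|\le r$. We have $|\psi_o(x)-\psi_o(x')|\le\varepsilon r+\sqrt\lambda\,b/4$. By (1),

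$$\langle G(x)-G(x'),x-x'\rangle\ge r^2+\lambda b^2-\varepsilon r^2-\frac{\sqrt\lambda\,br}{4}\ge\Big(1-\varepsilon-\frac1{64}\Big)r^2\ge\frac{r^2}2.$$

Also $\|G\|\le3$, and $G$ has Lipschitz constant at most $1+\lambda+\varepsilon+\sqrt\lambda/4\le3\kappa$. So $G/3$ lies in $\mathcal M_\kappa$ and is $\frac16$-strongly monotone.

Environment $\sigma$ plays $G/3$ with reference point $o$, drawing $\xi$ and $o$ independently in every round. Here $\xi$ is uniform on $[-1,1]$, and $o$ is uniform on

$$S=\{o:\ \|o\|=1,\ |\langle o,e_1\rangle|\le1/\sqrt2\}.$$

The set $S$ covers at least half of the sphere, since two coordinates of a unit vector cannot both exceed $1/\sqrt2$ in absolute value.

**The losses.** The field $\lambda\Pi y$ is the gradient of $H_o(x)=\lambda\int_0^{\|y\|}\min\{r,w\}\,dr$, and $0\le H_o(x)\le\lambda w\|x\|$. Thus

$$I_G(o,x)=\frac{\|x\|^2-1}{2}+H_o(x)+\xi(s-1)-\sigma(1-|\xi|)A_o(x),$$

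where $A_o(x)=(1-s)\int_0^1\psi_o(o+\tau(x-o))\,d\tau$. Along the segment, the coordinate in direction $o$ decreases at speed $1-s$, and the tent function in $\psi_o$ has integral $1/16$. Hence $0\le A_o(x)\le A_o(0)=\varepsilon/16$. Define

$$m_\sigma(x)=\tfrac12+\mathbb E\,I_G(o,x)=\frac{\|x\|^2}{2}+\mathbb E H_o(x)-\frac\sigma2\,\mathbb E A_o(x),\qquad\Delta_\sigma=m_\sigma-\min m_\sigma.$$

Then $m_+(0)=-\varepsilon/32$ and $m_+(x)-m_+(0)\ge\|x\|^2/2$.

Next take $u=12we_1$. For every $o\in S$, the component of $u$ orthogonal to $o$ has norm greater than $8w$. The point $o+\tau(u-o)$ therefore has $s\ge3/4$ when $\tau\le1/8$, and $\|y\|>w$ when $\tau\ge1/8$. So $A_o(u)=0$, and

$$m_-(u)\le72w^2+12\lambda w^2\le84\varepsilon^2\le\varepsilon/64.$$

Since $m_++m_-\ge0$, we obtain for every $x$

$$\Delta_+(x)\ge\frac{\|x\|^2}{2},\qquad\Delta_+(x)+\Delta_-(x)\ge\frac\varepsilon{64}.\tag{10}$$

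Let $\mathbb P_\sigma$ be the law of the predictions and observations in environment $\sigma$, and let $R_\sigma=\mathbb E_\sigma\sum_t\Delta_\sigma(x_t)$. The prediction $x_t$ is independent of the draw in round $t$. Comparing with a minimizer of $m_\sigma$ therefore gives $\mathbb E_\sigma\,\mathrm{regret}_s\ge R_\sigma/3$.

**The feedback.** Given $x$ and $o$, observing $G(x)$ is equivalent to observing one sample from $\nu_{\sigma\psi_o(x)}$. By Lemma 2, the relative entropy between the two environments for this sample is at most $\varepsilon^2$. It is zero unless $\psi_o(x)>0$.

If $\psi_o(x)>0$, then $\|x\|>1/4$, and $o$ makes an acute angle with $x$ whose sine is less than $4w$. A spherical cap whose acute angular radius has sine $r$ has normalized measure

$$\frac{\int_0^rz^{n-2}(1-z^2)^{-1/2}\,dz}{2\int_0^1z^{n-2}(1-z^2)^{-1/2}\,dz}\le\frac{r^{n-1}}2,$$

as the substitution $z=rz'$ shows. So for $o$ uniform on $S$, the event $\psi_o(x)>0$ has probability at most $(4w)^{n-1}$. The chain rule for relative entropy, (9) and (10) now give

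$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\varepsilon^2(4w)^{n-1}\,\mathbb E_+\#\{t:\|x_t\|>1/4\}\le\frac{32R_+}{T\varepsilon}.$$

Suppose $R_+\le T\varepsilon/64$. By Pinsker's inequality, the two laws are then within $1/2$ in total variation. Integrating the second inequality of (10) against $\min\{d\mathbb P_+,d\mathbb P_-\}$ gives $R_++R_-\ge T\varepsilon/128$. In all cases, then, $\max_\sigma R_\sigma\ge T\varepsilon/256$. One of the two environments forces expected regret at least $T\varepsilon/768\ge10^{-7}T\varepsilon_T$. □

For Lipschitz maps, the same exponent holds without moving the reference point. Appendix 6.5 proves the following.

**Proposition 2.** *On the unit ball with one-point feedback, maps in $\mathcal M_1$ and the known reference point $o_t=-e_1$, the minimax expected standard regret is at least $T^{(n+1)/(n+2)}/2304$.*

# 5 Conclusion & Future Work

Monotonicity and boundedness suffice for sublinear regret in the OMO loss itself, from one evaluation per round. The problem is much harder than OCO: it contains Lipschitz non-convex learning, it requires randomization, and its optimal one-point exponent tends to $1$ with the dimension.

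Three questions remain. The bounds in Theorem 2 differ by a factor of order $(\ln eT)^{1/(n+2)}$. For $\mathcal M_\infty$ with a fixed, known reference point, we place the one-point exponent only between $(n+1)/(n+2)$ and $2n/(2n+1)$. Finally, our algorithms are centralized, and it would be useful to find classes beyond affine maps for which efficient distributed updates control standard regret.

# 6 Appendix

## 6.1 Regret Bound for Tube Sampling

*Proof of Theorem 2(i).* Let $\mathbb E_t$ denote expectation given the past and $(F_t,o_t)$. By the description of (7) as a density,

$$\ell_t(u):=\mathbb E_t\hat\ell_t(u)=\mathbb E_{V\sim\mu}\,I_{F_t}\big((1-w)o_t+wV,\ (1-w)u+wV\big).$$

Each endpoint has moved by at most $2w$. Lemma 1 therefore gives $|\ell_t(u)-f_t(u)|\le20\varepsilon$.

Any two values $\tau,\tau'$ counted in (7) satisfy $(1-w)\|u-o\|\,|\tau-\tau'|\le\operatorname{diam}(w\mathcal X)\le2w$. Hence $(1-w)\|u-o\|\,k_{o,u}\le2w^{1-n}$. Also $\mathbb E_t|\hat\ell_t(u)|\le2$, because $k_{o,u}$ is a density. It follows that

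$$\eta|\hat\ell_t(u)|\le\varepsilon\le1,\qquad\eta\,\mathbb E_t\hat\ell_t(u)^2\le2\varepsilon.\tag{11}$$

Taking expectations in (2),

$$\mathbb E\Big[\sum_t\langle p_t,\ell_t\rangle-\min_{u\in\mathcal N}\sum_t\hat\ell_t(u)\Big]\le\frac{\ln|\mathcal N|}{\eta}+2\varepsilon T.$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (11), gives $\mathbb E_t\exp(\eta(\hat\ell_t(u)-\ell_t(u)))\le e^{2\eta\varepsilon}$. Iterating over $t$, summing over $u$ and applying Jensen's inequality yields

$$\mathbb E\max_{u\in\mathcal N}\sum_t\big(\hat\ell_t(u)-\ell_t(u)\big)\le\frac{\ln|\mathcal N|}{\eta}+2\varepsilon T.$$

The sum of these two bounds controls the regret of $p_t$ for the losses $\ell_t$ on $\mathcal N$. Passing from $\ell_t$ to $f_t$ costs $40\varepsilon T$. Passing from $\mathcal N$ to $\mathcal X$ costs $20\varepsilon T$ by Lemma 1, and exploration costs at most $4\varepsilon T$. Since $|\mathcal N|\le(2/w)^n$,

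$$\mathbb E\,\mathrm{regret}_s\le68\,\varepsilon T+\frac{4n\ln(2/w)}{\varepsilon^2w^{n-1}}.\tag{12}$$

Let $\Lambda=(n+2\ln T)^{1/(n+2)}$. If $\Lambda\varepsilon_T>1$, the regret is trivially at most $4T\le4\Lambda T\varepsilon_T$. Otherwise $\varepsilon=\Lambda\varepsilon_T$ and $w\ge\Lambda w(\varepsilon_T)$, so $T\varepsilon^3w^{n-1}\ge\Lambda^{n+2}$. Moreover $w\ge\varepsilon_T^2\ge T^{-2/(n+2)}$ by (8), so $n\ln(2/w)\le\Lambda^{n+2}$. Thus (12) is at most $72\Lambda T\varepsilon_T$. Finally, $\Lambda\le(n\ln eT)^{1/(n+2)}\le\frac32(\ln eT)^{1/(n+2)}$. □

## 6.2 Regret Bounds with Full Feedback

*Proof of Theorem 3.* The bound $4T$ is trivial. Put $r_k=2^{1-k}$. The net $\mathcal N_0$ is a single point, and every node above level $K$ has a child because the nets are nested. The children of a level-$k$ node are $r_k/2$-separated and lie within $r_k$ of it, so there are at most $5^n$ of them.

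The leaves below that node lie within $4r_k$ of one another. By Lemma 1, their losses differ by at most $40\cdot2^{-k/2}$, and so do the charges to its children. By (3), the cumulative expected loss of a descent from the node exceeds that from any child by at most

$$40\cdot2^{-k/2}\sqrt{nT\ln5/2}.$$

Summing from the root to any leaf gives at most $123\sqrt{nT}$. Some leaf lies within $r_K\le2/T$ of $u_T$, and its total loss exceeds that of $u_T$ by at most $20\sqrt T$. These bounds hold for every realized sequence. Taking expectations proves the upper bound.

For the lower bound, we apply Theorem 1 to the construction of [7, Theorem 14.5]. Let $m=\min\{n-1,T\}$. Index $2^m$ points $y_b$ of a $\frac12$-net of $D$ by $b\in\{-1,1\}^m$. Each function $h_i(y_b)=b_i/4$ is 1-Lipschitz and extends to a 1-Lipschitz function $D\to[-\frac14,\frac14]$.

Form $m$ blocks of $\lfloor T/m\rfloor$ rounds. In block $i$ use $g_t=\xi_th_i$, with independent uniform signs $\xi_t$, and use $g_t=0$ in any remaining rounds. By (4), $\mathbb E f_{g_t}(x_t)\ge0$. If $S_i$ is the sum of the signs in block $i$, the best $y_b$ has total loss $-\sum_i|S_i|/288$. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{\lfloor T/m\rfloor/2}\ge\frac12\sqrt{T/m}$. The expected regret is therefore at least $\sqrt{mT}/576$. □

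## 6.3 Norm and Lipschitz Bounds for $F_g$

We keep the notation of the proof of Theorem 1. Since $\|N(x)\|\le\|x-o\|\le2$ and $\chi\le1/8$, we have $6\|F_g\|\le25/8$.

Put $c=\|y-y'\|$. The vector $s\pi$ is the projection of $y$ onto the ball of radius $s$. Hence $\|s\pi-s'\pi'\|\le a+c$, which implies $b\le2a+c$. The function $\langle y,\pi\rangle=\min\{\|y\|,\|y\|^2/s\}$ is 2-Lipschitz in $y$ and 1-Lipschitz in $s$. Using (5) and (6),

$$6\|F_g(x)-F_g(x')\|\le(a+2c)+(a+c)+a+\frac{3a+c}{2}=\frac{9a+7c}{2}\le6\sqrt{a^2+c^2}.$$

Thus $F_g\in\mathcal M_1$. □

## 6.4 Incompatibility of the Two Regrets

*Proof of Proposition 1.* Take $g(y)=-\langle y,e_2\rangle$. By (4), $e_2$ is the unique minimizer of $f_g$. On $D$, the component of $F_g$ parallel to $D$ is $y/6$, so $I_{F_g}(0,e_2)=1/12$. By continuity and compactness, there is a constant $C_n>0$ with

$$I_{F_g}(0,x)\ge\frac1{24}-C_n\big(f_g(x)-f_g(e_2)\big)\qquad\text{for all }x\in\mathcal X.\tag{13}$$

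Let $T$ be even and $o_t=-e_1$. Sequences A and B both use $F_g$ for the first $T/2$ rounds. Afterwards A uses the zero map, while B uses the subgradient $x/\|x\|$ of the norm, with value $0$ at the origin.

We have $\|\pi(x)\|\le2\|x\|$, so $f_g(x)\ge-\|x\|/36$, while $f_g(0)=0$. The cumulative loss of B is $\frac T2(f_g(x)+\|x\|)$ up to a constant, so its unique minimizer is $u_T=0$. Each round in the second half of B adds $\|x_t\|\ge0$ to the one-step regret. The predictions in the first half have the same law under A and B. Summing (13) over that half gives

$$\mathbb E_B\,\mathrm{regret}_1+C_n\,\mathbb E_A\,\mathrm{regret}_s\ge T/48.\qquad\square$$

## 6.5 Lower Bound with a Fixed Reference Point

*Proof of Proposition 2.* Let $\varepsilon=T^{-1/(n+2)}/8$, and let $y_1,\dots,y_M$ be a $2\varepsilon$-net of $D$. Then $M\ge(2\varepsilon)^{1-n}\ge4$, and the balls $B_j$ of radius $\varepsilon$ around these points are disjoint. Put $g_0=0$ and $g_j(y)=-(\varepsilon-\|y-y_j\|)_+$.

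In each round, environment $j$ draws a fresh $\xi$ uniformly from $[-1,1]$ and plays $F_{(1-|\xi|)g_j}+\xi e_1/6$. This map is in $\mathcal M_1$ by Appendix 6.3, and its mean is $F_{g_j/2}$. Let $\mathbb P_j$ be the law of the interaction and $R_j$ the expected standard regret. By (4), $R_0\ge\frac1{24}\mathbb E_0\sum_t\langle x_t,e_1\rangle^2$.

The observation at $x$ is equivalent to a sample from $\nu_\alpha$, where $\alpha=\chi(s)g_j(\pi(x))$ in the notation of (5). Here $|\alpha|\le\frac\varepsilon2|\langle x,e_1\rangle|$, and $\alpha=0$ unless $\pi(x)\in B_j$. Lemma 2 and the chain rule give

$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{4\varepsilon^2}{M}\,\mathbb E_0\sum_t\langle x_t,e_1\rangle^2\le\frac{96\,\varepsilon^2R_0}{M}.$$

If $R_0\ge M/(768\varepsilon^2)$ we are done, because $M/\varepsilon^2\ge T^{(n+1)/(n+2)}$. Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. For every $t$, it follows that

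$$\frac1M\sum_{j=1}^M\mathbb P_j\big(\pi(x_t)\in B_j\big)\le\frac1M+\frac14\le\frac12.$$

In environment $j\ge1$, the point $y_j$ minimizes the mean loss, and by (4) every $x$ with $\pi(x)\notin B_j$ is worse by at least $\varepsilon/144$. Some $j$ therefore has $R_j\ge T\varepsilon/288=T^{(n+1)/(n+2)}/2304$. □
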